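# Output-Sensitive Local Clustering over Attributed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a seed node in an attributed graph, the bidirectional diffusion distribution (BDD) of Zheng, Yang and Xu assigns each node a score, and the highest-scoring nodes form the local cluster. Their main theorem states that $O(1/\epsilon)$ time suffices for error $(1+\Gamma)\epsilon$. Here $\Gamma$ is a sum over the whole graph, and it can be proportional to the number of edges.

This paper removes $\Gamma$. Under the same hypothesis, our randomized algorithm `OSCA` finds the cluster $C$ of nodes with score above $\tau$, up to a factor $1+\eta$ in the threshold, in $\tilde O(1/\tau+\mathrm{vol}(C))$ time. It follows that $\tilde O(1/\epsilon)$ time suffices for error $\max\{\epsilon,(1+\eta)\mathrm{OPT}\}$, where $\mathrm{OPT}$ is the least error of any vector of support volume at most $1/\epsilon$. The ingredients are (i) a diffusion routine that records its operations, (ii) a dimension-free variance bound for replaying that record backwards on random-walk samples, and (iii) a search confined to the output cluster and its candidates. We prove matching lower bounds, and show that no deterministic algorithm can avoid $\Gamma$.

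## I. Introduction

A local clustering algorithm receives a seed node and should return a cluster at a cost governed by that cluster, however large the graph is. Classical methods diffuse mass from the seed along edges [2]. To use node attributes as well, Zheng, Yang and Xu [1] score a target $t$ by the expected attribute similarity $\rho_t$ between the endpoints of two random walks, one from the seed and one from $t$.

Suppose that the similarity matrix $S$ has an exact factorization of dimension $k$. Theorem V.4 of [1] and its complexity analysis state that their algorithm `LACA` computes, in $O(k/((1-\alpha)\epsilon))$ time, a vector $\rho'$ with

$$0\le \rho_t-\rho'_t\le(1+\Gamma)\epsilon,\qquad \Gamma=\sum_i d_i\max_j S_{ij}. \tag{1}$$

Here $\alpha$ is the probability that a walk continues, and $d_i$ is the degree of node $i$. Error $\epsilon$ therefore costs order $\Gamma/\epsilon$. One hub with a distinctive attribute vector can make $\Gamma$ linear in the graph size, even if it is far from the seed. Recent accelerated PageRank algorithms [3]–[5] do not help with this: they improve the dependence on $\alpha$ but keep the degree-normalized error that produces $\Gamma$.

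We give an algorithm whose cost is governed by its output. The table lists the results for constant $\alpha$, $k$ and $\eta$.

| Task | Stated in [1] | This paper |
|---|---|---|
| Time for error $\epsilon$ | $O(\Gamma/\epsilon)$ | $\tilde O\big(1/\epsilon+\mathrm{vol}\{t:\rho_t>\epsilon/(1+\eta)\}\big)$ (Theorem V.5) |
| Error in time $\tilde O(1/\epsilon)$ | $(1+\Gamma)\epsilon$ | $\max\{\epsilon,(1+\eta)\mathrm{OPT}\}$ (Theorem V.6) |

Both terms in our time bound are necessary. For variable $\alpha\ge1/2$, we determine the query complexity to be $\tilde\Theta\big((\frac1{1-\alpha}+\mu)/\epsilon\big)$, where $\mu=\sum_t d_t\rho_t\le\Gamma$ (Theorems V.7 and VI.1). Deterministic algorithms need $\Omega(\Gamma/\epsilon)$ queries even on inputs where `OSCA` takes $\tilde O(1/\epsilon)$ time (Theorem VI.2). We also dispense with the low-dimensional factorization for each similarity used in [1] (Corollary V.8).

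## II. Problem Formulation

### A. Notations and Terminology

The graph is connected, simple and undirected, with $n\ge2$ nodes and $m$ edges. Its degree vector is $d$, and its transition matrix $P$ has $P_{ij}=1/d_i$ for neighbors $i\sim j$. Vectors are columns, $e_i$ is a unit vector, and inequalities between vectors or matrices are entrywise.

The volume of a node set is the sum of its degrees. The volume of a vector is the volume of its support. For a set $J$, let $I_J$ be its diagonal indicator matrix and $\bar J$ its complement.

Put $\beta=1-\alpha$. A random walk with restart (RWR) stops with probability $\beta$ before each step. Its endpoint distribution from $i$ is row $i$ of
$$\Pi=\beta(I-\alpha P)^{-1}.$$
This matrix is row-stochastic, and $d^\top\Pi=d^\top$.

### B. Symmetric Normalized Attribute Similarity

Let $f$ be an entrywise nonnegative, positive semidefinite $n\times n$ matrix with constant positive diagonal. The similarity of [1] is
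$$S_{ij}=\frac{f_{ij}}{\sqrt{F_iF_j}},\qquad F_i=\sum_\ell f_{i\ell}.$$
For unit attribute vectors $X_i\in\mathbb R^{k_0}$, that paper uses the cosine $f_{ij}=X_i\cdot X_j$ and the exponential cosine $f_{ij}=\exp(X_i\cdot X_j/\delta)$. Without attributes it uses $S=I$. As in [1], similarities are assumed nonnegative.

Except in Section V-C, we make the assumption under which (1) is stated: we are given $Z\in\mathbb R^{n\times k}$ with $S=ZZ^\top$. The entries of $Z$ may have either sign. Let $\kappa=\max_i\sum_jS_{ij}$.

**Lemma II.1.** *The eigenvalues and entries of $S$ lie in $[0,1]$, and $1\le\kappa\le\Gamma$. If $S$ has rank at most $k$, then $\operatorname{tr}S\le k$ and $\kappa\le k^{1/4}$.*

Proofs are collected in the Appendix.

### C. Bidirectional Diffusion Distribution

For the seed $s$, define
$$\pi=\Pi^\top e_s,\qquad g=S\pi,\qquad \rho=\Pi g .$$
Then $\rho_t=\sum_{i,j}\Pi_{si}S_{ij}\Pi_{tj}$ is the BDD. Write $\mathcal C_\tau=\{t:\rho_t>\tau\}$ and $\mu=d^\top\rho=d^\top g$. Lemma II.1 and the inequality $g_j\le\max_iS_{ij}$ give
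$$0\le g\le1,\qquad \|g\|_2\le1,\qquad \|g\|_1\le\kappa,\qquad \mu\le\Gamma. \tag{2}$$

### D. Problem Statement

We want a sparse approximation of $\rho$. Under a volume budget $B$, the best possible error is
$$\mathrm{OPT}(B)=\min\{\|\rho-y\|_\infty:\mathrm{vol}(y)\le B\}.$$
Since $\mathrm{vol}(\mathcal C_\tau)\le\mu/\tau$, we have $\mathrm{OPT}(B)\le\mu/B$.

The graph is accessed by degree and neighbor queries, and arithmetic has unit cost. As in [1], attributes may be preprocessed once for all seeds, and edges are not preprocessed. The failure probability is $p_f$. The notation $\tilde O$ hides factors polylogarithmic in the displayed bound and in $1/p_f$, with no further dependence on $n$ or $m$.

**Remark.** We compare with (1) as stated, although `LACA` does not always attain it. Take a long path with endpoints $s,t$, and use cosine similarity with attribute $(1,0)$ at the endpoints and $(0,1)$ elsewhere. Then $\Gamma=3$ and $\rho_t\ge\beta^2/2$. `LACA` stays within distance $O(1/(\beta\epsilon))$ of $s$, so it returns $\rho'_t=0$. This violates (1) when $\epsilon<\beta^2/8$. Our algorithm finds such distant nodes, and our proofs use no result of [1].

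## III. Solution Overview

The main difficulty is to estimate $g=S\pi$ to error $\epsilon$ in every coordinate. Diffusion from the seed leaves errors proportional to degrees, which leads to $\Gamma$. Plain sampling avoids degrees but uses about $1/\epsilon^2$ walks. `OSCA` uses $\tilde O(1/\epsilon)$ walks from the seed and proceeds in three steps.

1. A pilot sample estimates the large entries of $g$ within a constant factor. We diffuse this estimate and record the operations. They occur only at nodes with large BDD values, so the output pays for them.
2. We replay the record backwards on a fresh sample. This reduces the variance in every coordinate of $g$ at once.
3. We diffuse the refined estimate and complete the cluster by testing candidates at its boundary.

## IV. RWR-based Graph Diffusion Algorithms

### A. Recorded Diffusion

For a node $u$, define the nonnegative matrix
$$T_u=I-\tfrac12e_ue_u^\top+\tfrac\alpha2Pe_ue_u^\top .$$
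Applied to a vector $r$, it adds $\alpha r_u/(2d_v)$ to $r_v$ for each $v\sim u$ and halves $r_u$. This takes $O(d_u)$ operations.

> **Algorithm 1: `Diffuse`$(a,\theta)$**
> 1. Set $x\leftarrow0$ and $r\leftarrow a$, and start an empty record. Let $H\ge0$ be the least integer with $2^{H+1}\theta\ge1$.
> 2. For $\lambda=2^H\theta,\dots,2\theta,\theta$: while some node $u$ has $r_u>\lambda$, *push* $u$. That is, set $x_u\leftarrow x_u+\beta r_u/2$, then set $r\leftarrow T_ur$, and append $u$ to the record.
> 3. Return $x$, $r$ and the record.

Define $V_\theta=\min\{2\mu/\theta,\ \mathrm{vol}(\mathcal C_{\beta\theta/2})\}$.

**Lemma IV.1.** *If $0\le a\le g$, then Algorithm 1 returns $x\ge0$ and $r$ with*
$$\Pi a=x+\Pi r,\qquad 0\le r\le\theta,\qquad \mathrm{vol}(x)\le V_\theta .$$
*It uses $O\big((H+1)(|\mathrm{supp}\,a|+V_\theta/\beta+1)\big)$ arithmetic and dictionary operations and $O(V_\theta)$ graph queries.*

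### B. Replaying a Diffusion

To *replay* a record $u_1,\dots,u_L$ on a vector $\nu$, start with $q=\nu$. For $u=u_L,\dots,u_1$, in this order, set
$$q_u\leftarrow\frac12q_u+\frac12\Big(\beta\,[u=s]+\alpha\sum_{v\sim u}\frac{q_v}{d_v}\Big). \tag{3}$$
Each update costs as much as the corresponding push and needs no new graph query.

**Lemma IV.2.** *Let $T=T_{u_L}\cdots T_{u_1}$, so that $r=Ta$. Replay maps $\nu$ to $T^\top\nu+b$, where $b\ge0$ does not depend on $\nu$. Moreover, $T^\top\pi+b=\pi$.*

## V. The `OSCA` Approach

### A. Estimation of $S\pi$

Given a sparse $p\ge0$ with $\|p\|_1\le64$ and $\xi\in(0,1]$, the routine `Multiply`$(p,\xi)$ must return a sparse $y\ge0$ with $\|y-Sp\|_\infty\le\xi$.

**Lemma V.1.** *After $O(nk)$ preprocessing of $Z$, `Multiply` can be implemented in $\tilde O(k|\mathrm{supp}\,p|+k\kappa/\xi)$ time, with no graph queries.*

For a random vector $p\ge0$, the procedure `Median`$(p,\xi)$ draws an odd number $R$ of independent copies of $p$. It applies `Multiply` to each copy, using the zero vector as the result if the copy has $\ell_1$-norm above 64. It returns the coordinatewise median of the results.

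**Lemma V.2.** *Suppose that $\mathbb Ep=\pi$ and $\mathrm{Var}((Sp)_j)\le w_j^2/64$, where $w_j\ge\xi$ for all $j$. With $R=O(\log(2/(\xi p_f)))$, the output $y$ of `Median` satisfies $|y_j-g_j|\le w_j+\xi$ for all $j$ simultaneously, with probability at least $1-p_f$.*

The next lemma is the key step. Diffusion controls only one linear functional of a sample, its inner product with $g$. Because $S$ is both nonnegative and positive semidefinite, this controls the second moment of every coordinate.

**Lemma V.3.** *Let $Y\ge0$ be a random vector with $\mathbb EY\le\pi$, and suppose that $g^\top Y\le\lambda$ always. If $Y$ takes finitely many values, then $\mathbb E[(SY)_j^2]\le\lambda$ for every $j$.*

Let $\nu_N$ denote the empirical distribution of the endpoints of $N$ independent RWRs from $s$.

> **Algorithm 2: `Estimate`$(\xi,\theta)$**, for $0<\xi\le\min\{1,\theta\}$
> 1. Set $y\leftarrow$ `Median`$(\nu_{N_0},\xi)$, where $N_0=\lceil64/\xi\rceil$.
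> 2. Set $J\leftarrow\{j:y_j\ge8\xi\}$ and $a\leftarrow I_Jy/2$. Run `Diffuse`$(a,\theta)$ and keep its record.
> 3. Let $N=\lceil1152\,\theta/\xi^2\rceil$. Define a random vector $p$ as follows: draw a fresh $\nu_N$, replay the record on it to obtain $q$, and put $p=I_Jq+I_{\bar J}\nu_N$.
> 4. Set $y'\leftarrow$ `Median`$(p,\xi)$. Return $g'$, where $g'_j=\max\{0,y'_j-3\xi\}$.

**Theorem V.4.** *With probability at least $1-p_f$, Algorithm 2 returns $g'$ with*
$$0\le g'\le g\le g'+5\xi,\qquad |\mathrm{supp}\,g'|\le\kappa/\xi,$$
*using $\tilde O(\theta/(\beta\xi^2)+V_\theta)$ graph queries and time*
$$\tilde O\Big(\frac{k\kappa}{\xi}+\Big(k+\frac1\beta\Big)\frac{\theta}{\xi^2}+\frac{V_\theta}\beta\Big).$$

### B. Complete Algorithm and Analysis

> **Algorithm 3: `OSCA`$(\tau,\eta)$**, for $\tau,\eta\in(0,1]$
> 1. Set $\xi\leftarrow\eta\tau/7$ and $\theta\leftarrow4\tau/\beta$.
> 2. Compute $g'\leftarrow$ `Estimate`$(\xi,\theta)$ with failure probability $p_f/2$. Obtain $x,r$ from `Diffuse`$(g',\theta)$.
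> 3. Set $\rho'\leftarrow0$, and enqueue every $j$ with $g'_j>\tau$.
> 4. While the queue is nonempty, remove its next node $t$. If $t$ is the $i$-th node removed:
>    - Run $\lceil(\theta/\xi)^2\ln(16i^2/p_f)\rceil$ RWRs from $t$, and let $\bar r$ be the average of $r$ at their endpoints.
>    - Set $\hat\rho_t\leftarrow x_t+\bar r-\xi$.
>    - If $\hat\rho_t>\tau$, *accept* $t$: set $\rho'_t\leftarrow\hat\rho_t$ and enqueue its neighbors that have never been enqueued.
> 5. Return $\rho'$ and its support $C$.

**Theorem V.5 (main theorem).** *With probability at least $1-p_f$, Algorithm 3 returns $C$ and $\rho'$ with*
$$\mathcal C_{(1+\eta)\tau}\subseteq C\subseteq\mathcal C_\tau,\qquad 0\le\rho_t-\rho'_t\le\eta\tau\quad\text{for all }t\in C,$$
*in time*
$$\tilde O\left(\frac{k\kappa/\tau+\mathrm{vol}(C)}{\beta^3\eta^2}\right).$$
*In particular, $0\le\rho_t-\rho'_t\le(1+\eta)\tau$ for every node $t$.*

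Since $k\kappa\le k^{5/4}$, the graph enters this bound only through the returned cluster. The next theorem has the form of (1): it fixes the cost in advance and bounds the error.

**Theorem V.6.** *Given $\epsilon,\eta\in(0,1]$ and $B\ge1$, one can compute in time $\tilde O\big((k\kappa/\epsilon+B)/(\beta\eta)^3\big)$ a vector $\rho'$ with $\mathrm{vol}(\rho')\le B$ such that, with probability at least $1-p_f$,*
$$0\le\rho_t-\rho'_t\le\max\{\epsilon,\ (1+\eta)\,\mathrm{OPT}(B)\}\qquad\text{for all }t.$$

For $B=2/\epsilon$, the error is at most $\epsilon\max\{1,\mu\}\le\Gamma\epsilon$, so it is always below (1). The ratio $\Gamma/\max\{1,\mu\}$ is unbounded already for $k=2$, as Theorem VI.2 shows.

A simpler variant omits the boundary tests and keeps the dependence on $\beta$ found in [1].

**Theorem V.7.** *Let $\epsilon\in(0,1]$. Compute $g'$ by `Estimate`$(\epsilon/6,\epsilon/6)$, and let $\rho'$ be the vector $x$ from `Diffuse`$(g',\epsilon/6)$. With probability at least $1-p_f$, we have $0\le\rho-\rho'\le\epsilon$, and the computation uses*
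$$\tilde O\Big(\frac{k\kappa}{\epsilon}+\frac{1+\mu}{\beta\epsilon}\Big)\ \text{time}\qquad\text{and}\qquad\tilde O\Big(\frac1{\beta\epsilon}+\frac\mu\epsilon\Big)\ \text{graph queries.}$$

As $1,\kappa,\mu\le\Gamma$, this time never exceeds the bound $O(k\Gamma/(\beta\epsilon))$ from (1) by more than logarithmic factors, whatever $\alpha$ and $k$ are.

### C. Exact Similarities

The factorization is used only in `Multiply`. We can therefore work directly with the exact similarities, which [1] replaces by low-dimensional approximations.

**Corollary V.8.** *The accuracy and query bounds above hold for each exact similarity of Section II-B, without a supplied factorization. For constant $\alpha,\eta,\delta$, the time in Theorem V.5 becomes:*

1. *$\tilde O(1/\tau+\mathrm{vol}(C))$ for $S=I$, where $\Gamma=2m$;*
2. *$\tilde O(k_0^{5/4}/\tau+\mathrm{vol}(C))$ for the cosine, after $O(nk_0)$ preprocessing;*
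3. *$\tilde O(k_0/\tau^{4/3}+\mathrm{vol}(C))$ for the exponential cosine.*

In the third case all scores are $\Theta(1/n)$, so any additive guarantee, including (1), is informative only at that scale.

## VI. Lower Bounds

Call an algorithm *$\epsilon$-correct* if on every input it returns $\rho'$ with $\|\rho-\rho'\|_\infty\le\epsilon$ with probability at least $2/3$. The bounds below use cosine similarity with $k=2$. They hold even if the algorithm knows all attributes and degrees and may also query whether two nodes are adjacent.

**Theorem VI.1.** *Let $\alpha\ge1/2$, $\epsilon\le2^{-15}$ and $M\ge3$. Every $\epsilon$-correct algorithm makes, in expectation:*

1. *$\Omega(1/(\beta\epsilon))$ queries on some input with $\mu\le3$ and $\mathcal C_{\epsilon/2}=\emptyset$;*
2. *$\Omega(M/\epsilon)$ queries on some input with $\mu\le M$, and hence with $\mathrm{vol}(\mathcal C_{\epsilon/2})\le2M/\epsilon$.*

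Thus the query bound of Theorem V.7 is optimal up to logarithms, jointly in $\beta$, $\epsilon$ and the bound on $\mu$. For constant $\alpha\ge1/2$, $k$ and $\eta$, so are both terms of Theorem V.5. Unlike the factor $1/\beta$ for degree-normalized PageRank [3]–[5], the one in part 1 cannot be reduced.

**Theorem VI.2.** *Fix $\alpha\in(0,1)$, and let $\epsilon\le\beta^2\alpha^5/288$. For every integer $K\ge1$, there is an input with $K\le\Gamma\le K+4$, $\mu\le3$ and $\mathcal C_{\epsilon/2}=\emptyset$ on which every deterministic $\epsilon$-correct algorithm makes $\Omega(\Gamma/\epsilon)$ queries.*

## VII. Related Work

### A. Local Graph Clustering

The closest work is [1], from which we take the problem, the similarity, and the decomposition of the BDD into two diffusions separated by an attribute step. Yang and Fountoulakis [12] instead use attributes to reweight edges, and prove statistical recovery guarantees.

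Andersen, Chung and Lang [2] compute PageRank with degree-normalized error $\epsilon$ in $O(1/(\beta\epsilon))$ time. This was improved to $\tilde O(1/(\sqrt\beta\epsilon))$ in [3], [4], and to $\epsilon^{-1-o(1)}$ with idealized linear solves in [5]. Using these routines in the analysis of [1] still requires a tolerance of order $\epsilon/\Gamma$.

### B. PageRank Estimation

Algorithm 1 is the backward push of [8], with the half-pushes of [2] and decreasing thresholds in the spirit of [9]. Combining backward push with forward walks follows Lofgren, Banerjee and Goel [7].

The closest technique is that of Wei, Wen and Yang [6]. They use a pilot sample to tune a separate backward push for each candidate target, and estimate $\pi$ to absolute error $\epsilon$ in $\tilde O(\sqrt{d_{\max}}/\epsilon)$ time. Liao et al. [10] reduce variance by applying PageRank iterations to a sampled vector. The new point here is that one diffusion, confined to a level set of the answer, controls the variance of all coordinates of $S\pi$, regardless of the rank of $S$ or the signs in $Z$.

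Lemma V.3 is an application of the classical Schur test, and median amplification is standard. The interval search in Lemma V.1 follows heavy-hitter search [13]. Edge switching is a standard device in PageRank lower bounds; see [3], [11] for recent bounds of this kind. In particular, Theorem VI.1(1) has a single-pair PageRank counterpart in [3].

## VIII. Conclusion

For fixed parameters, the BDD cluster at threshold $\tau$ can be found in time nearly linear in its volume plus $1/\tau$, and both terms are necessary. The global factor $\Gamma$ is unavoidable for deterministic algorithms and disappears with randomization. We do not claim that the factors $\beta^{-3}\eta^{-2}$ in Theorem V.5, or the dependence of the running times on $k$, are optimal.

## Appendix: Theoretical Proofs

### 1) Proof of Lemma II.1

The matrix $S$ is positive semidefinite and similar to the stochastic matrix $(f_{ij}/F_i)$. Its eigenvalues therefore lie in $[0,1]$ and include 1. This gives $S_{ij}\le1$, $\kappa\ge1$ and the trace bound. Also, $\sum_jS_{ij}\le\sum_jd_j\max_\ell S_{j\ell}=\Gamma$.

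Rescale $f$ to have unit diagonal, which does not change $S$. Then $S_{jj}=1/F_j$, so $\sum_j1/F_j\le k$. Since $S-S^2$ is positive semidefinite,
$$\sum_j f_{ij}^2/F_j=F_i(S^2)_{ii}\le F_iS_{ii}=1 .$$
Using $\sum_jf_{ij}/F_i=1$ and applying Cauchy–Schwarz twice,
$$\sum_jS_{ij}\le\Big(\sum_j\frac{f_{ij}}{F_j}\Big)^{1/2}\le\Big(\sum_j\frac{f_{ij}^2}{F_j}\Big)^{1/4}\Big(\sum_j\frac1{F_j}\Big)^{1/4}\le k^{1/4}.\qquad\square$$

### 2) Proof of Lemma IV.1

Both $x$ and $r$ remain nonnegative. A push at $u$ changes $\Pi r$ by
$$-\tfrac{r_u}2\,\Pi(I-\alpha P)e_u=-\tfrac{\beta r_u}2e_u .$$
Hence $x+\Pi r=\Pi a$ throughout, and in particular $x\le\Pi a\le\rho$.

At the start of the phase with threshold $\lambda$ we have $r\le2\lambda$. For the first phase this follows from $a\le1$, and for later phases from the stopping rule. At that moment $\Pi a-x=\Pi r\le2\lambda$. Each push at $u$ raises $x_u$ by more than $\beta\lambda/2$, so $u$ is pushed at most $4/\beta$ times in the phase. The algorithm therefore terminates, with $r\le\theta$.

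Let $U=\mathrm{supp}\,x$ be the set of pushed nodes. Every $u\in U$ has $\rho_u\ge x_u>\beta\theta/2$, so $U\subseteq\mathcal C_{\beta\theta/2}$. After the last push at $u$, its residual exceeds $\theta/2$ and never decreases. Thus
$$\tfrac\theta2\,\mathrm{vol}(U)\le d^\top r=d^\top\Pi r\le d^\top\rho=\mu ,$$
which proves $\mathrm{vol}(U)\le V_\theta$.

Each phase scans the at most $|\mathrm{supp}\,a|+\mathrm{vol}(U)$ nonzero residuals once, and then maintains a queue of those above the threshold. Its pushes cost $O(\mathrm{vol}(U)/\beta)$. We store the adjacency lists of $U$ and the degrees of their entries, so only $O(\mathrm{vol}(U))$ queries are needed. $\square$

### 3) Proof of Lemma IV.2

Update (3) is $q\leftarrow T_u^\top q+\frac\beta2[u=s]e_s$. Composing these maps in the order $u_L,\dots,u_1$ gives the linear part $T_{u_1}^\top\cdots T_{u_L}^\top=T^\top$ and a nonnegative constant term. Each update fixes $\pi$, because $\pi=\beta e_s+\alpha P^\top\pi$. $\square$

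### 4) Proof of Lemma V.1

Let $z_j$ be row $j$ of $Z$. Order the nodes so that, for each power of two $h\le n$, the first $h$ nodes have the largest norms $\|z_j\|_2$. Repeated linear-time selection does this in $O(n)$ time once the norms are known. Store all prefix sums of the $z_j$ in this order. The total preprocessing time is $O(nk)$.

Given $p$, compute $\psi=Z^\top p$. Then $(Sp)_j=z_j\cdot\psi$ and $\|\psi\|_2^2=p^\top Sp\le64^2$. Let $h$ be the least power of two with $h\ge64^2k/\xi^2$. Since $\sum_j\|z_j\|_2^2\le k$, any node $j$ after position $h$ has $(Sp)_j\le64\sqrt{k/h}\le\xi$ and may be omitted.

Process the interval $[1,\min\{h,n\}]$ recursively. The sum of $Sp$ over an interval takes $O(k)$ time to compute from the prefix sums. If the sum is at most $\xi$, discard the interval, which is valid because $Sp\ge0$. Otherwise report the value if the interval is a single node, and bisect it if not.

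As $\|Sp\|_1\le64\kappa$, at most $64\kappa/\xi$ intervals survive at each of the $O(\log h)$ levels. $\square$

### 5) Proof of Lemma V.2

Call one of the $R$ results *bad at $j$* if its $j$-th entry differs from $g_j$ by more than $w_j+\xi$. Let $\phi_j$ be the probability of this event.

Since $\mathbb E\|p\|_1=1$, Markov's inequality gives $\Pr[\|p\|_1>64]\le1/64$. Chebyshev's inequality gives $\Pr[|(Sp)_j-g_j|>w_j]\le1/64$. Hence $\phi_j\le1/32$.

We also have $\phi_j\le g_j/\xi$. This is trivial if $g_j>\xi$. Otherwise a nonnegative result can be bad only by being too large. That requires $(Sp)_j>\xi$, which has probability at most $g_j/\xi$.

The median is bad at $j$ only if more than $R/2$ results are. For $R\ge5$, this has probability at most
$$2^R\phi_j^{R/2}=(4\phi_j)^{R/2}\le16(g_j/\xi)^2\,8^{2-R/2}.$$
By $\|g\|_2\le1$, the sum over all $j$ is at most $1024\,\xi^{-2}8^{-R/2}$. This is at most $p_f$ for $R$ as stated. $\square$

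### 6) Proof of Lemma V.3

Fix $j$. Put $A=(SY)_j$, $\sigma^2=\mathbb EA^2$ and $\zeta=\mathbb E[AY]$. Cauchy–Schwarz for the positive semidefinite form $S$ gives
$$\sigma^4=(e_j^\top S\zeta)^2\le S_{jj}\,\zeta^\top S\zeta\le\zeta^\top S\zeta .$$
Let $(A',Y')$ be an independent copy of $(A,Y)$. The quantity $Y^\top SY'$ is nonnegative and symmetric in the two copies. Therefore
$$\begin{aligned}
\zeta^\top S\zeta&=\mathbb E[AA'\,Y^\top SY']
\le\mathbb E\Big[\frac{A^2+A'^2}2\,Y^\top SY'\Big]\\
&=\mathbb E\big[A^2\,Y^\top S\,\mathbb EY'\big]
\le\mathbb E[A^2\,Y^\top g]\le\lambda\sigma^2 .
\end{aligned}$$
Thus $\sigma^4\le\lambda\sigma^2$, and so $\sigma^2\le\lambda$. $\square$

### 7) Proof of Theorem V.4

Run each call to `Median` with failure probability $p_f/3$.

*The pilot.* The entry $(S\nu_{N_0})_j$ is an average of $N_0$ independent variables in $[0,1]$ with mean $g_j$. Its variance is at most $g_j\xi/64\le(g_j/4+\xi)^2/64$. By Lemma V.2,
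$$|y_j-g_j|\le g_j/4+2\xi\qquad\text{for all }j .$$
Condition on any pilot outcome with this property. This fixes $J$, $a$ and the record.

For $j\in J$ we have $2\xi\le y_j/4$, and therefore $\frac35y_j\le g_j\le\frac53y_j$. For $j\notin J$ we have $\frac34g_j<10\xi$. It follows that
$$0\le a\le g,\qquad I_Jg\le4a,\qquad I_{\bar J}\,g\le14\xi. \tag{4}$$
In particular, Lemma IV.1 applies. Also $g_j\ge4\xi$ on $J$, so $|J|\le\kappa/(4\xi)$.

*The refined estimate.* Put $W=I_JT^\top+I_{\bar J}\ge0$. By Lemma IV.2,
$$p=W\nu_N+I_Jb\ge0,\qquad \mathbb Ep=W\pi+I_Jb=\pi .$$
In particular, $W\pi\le\pi$. By (4) and $Ta=r\le\theta$,
$$W^\top g=TI_Jg+I_{\bar J}\,g\le4Ta+14\xi\le18\theta .$$
Let $Y=We_i$, with $i$ drawn from $\pi$. The last two inequalities say that $Y$ satisfies Lemma V.3 with $\lambda=18\theta$.

The vector $p$ is a constant plus the average of $N$ independent copies of $Y$. Hence
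$$\mathrm{Var}((Sp)_j)\le18\theta/N\le\xi^2/64 .$$
Lemma V.2 gives $\|y'-g\|_\infty\le2\xi$, so $0\le g'\le g\le g'+5\xi$. If $g'_j>0$, then $g_j>\xi$, and the support bound follows from (2).

*Cost.* We use $\tilde O(\theta/\xi^2)$ walks, one diffusion, and logarithmically many replays and calls to `Multiply`. Each input to `Multiply` has at most $N+|J|$ nonzero entries.

A walk is longer than $\ell$ with probability at most $e^{-\beta\ell}$. Except with probability $p_f/3$, the $i$-th walk therefore has length at most $\beta^{-1}\ln(6i^2/p_f)$ for every $i$. Lemmas IV.1 and V.1 now give the stated bounds. $\square$

### 8) Proof of Theorem V.5

Suppose that the call to `Estimate` succeeds, and put $h=\Pi g'=x+\Pi r$. Since $\Pi$ is stochastic, $\rho-5\xi\le h\le\rho$.

In a test of $t$, the sampled values lie in $[0,\theta]$ and have mean $(\Pi r)_t$. By Hoeffding's inequality, conditionally on the past, the $i$-th average errs by more than $\xi$ with probability at most $p_f/(8i^2)$. Except with probability $p_f/4$, every tested node therefore satisfies
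$$h_t-2\xi\le\hat\rho_t\le h_t. \tag{5}$$
Every accepted node then has $\rho_t\ge\rho'_t>\tau$ and $\rho_t-\rho'_t\le7\xi=\eta\tau$.

Now let $\rho_t>(1+\eta)\tau$, so that $h_t>\tau+2\xi$. Let $U$ be the component containing $t$ of the subgraph induced by $\{v:h_v>\tau+2\xi\}$. By (5), each node of $U$ is accepted if it is tested.

Let $u$ maximize $h$ on $U$. Every neighbor $v$ of $u$, in $U$ or not, has $h_v\le h_u$. Hence
$$h_u=\beta g'_u+\alpha(Ph)_u\le\beta g'_u+\alpha h_u ,$$
which gives $g'_u\ge h_u>\tau$. So $u$ is enqueued initially, and connectivity implies that all of $U$ is accepted. This proves $\mathcal C_{(1+\eta)\tau}\subseteq C$.

For the cost, observe that $V_\theta\le\mathrm{vol}(\mathcal C_{2\tau})\le\mathrm{vol}(C)$ and $\theta/\xi^2=O(1/(\beta\eta^2\tau))$. By Theorem V.4 and Lemma IV.1, line 2 runs within the stated time.

At most $\kappa/\tau$ nodes are enqueued initially, and at most $\mathrm{vol}(C)$ afterwards. Each test uses $O(\beta^{-2}\eta^{-2})$ walks, up to a logarithmic factor. Bounding their lengths as in the preceding proof, with failure probability $p_f/4$, completes the time bound. $\square$

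### 9) Proof of Theorem V.6

Put $\eta'=\eta/3$ and $\tau_i=(1+\eta')^{-i}$ for $0\le i\le i^*$, where $i^*$ is the first index with $\tau_{i^*}\le\epsilon/2$. Every $\tau_i$ is at least $\epsilon/4$, and $i^*=O(\eta^{-1}\log(2/\epsilon))$.

Run `OSCA`$(\tau_i,\eta')$ for each $i$, with failure probability $p_f/(i^*+1)$. Discard a run as soon as it exceeds the time bound of Theorem V.5 for threshold $\epsilon/4$ and volume $B$. Also discard it if its output has volume above $B$. Return the surviving output with the smallest threshold, or zero if none survives. The time and volume bounds follow.

With probability at least $1-p_f$, all runs would satisfy Theorem V.5 if continued to completion. If $\tau_i\ge\mathrm{OPT}(B)$, then an optimal vector is nonzero throughout $\mathcal C_{\tau_i}$. In that case $\mathrm{vol}(\mathcal C_{\tau_i})\le B$, and run $i$ survives.

Since $\tau_0=1\ge\mathrm{OPT}(B)$, the selected threshold is at most $\max\{\epsilon/2,(1+\eta')\mathrm{OPT}(B)\}$. The error is at most $1+\eta'$ times this value, and $(1+\eta')^2\le1+\eta$. $\square$

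### 10) Proof of Theorem V.7

By Theorem V.4 and Lemma IV.1, the vector
$$\rho-x=\Pi(g-g')+\Pi r$$
lies between $0$ and $5\epsilon/6+\epsilon/6$. The costs follow from the same two results, with $\theta/\xi^2=6/\epsilon$ and $V_\theta\le12\mu/\epsilon$. $\square$

### 11) Proof of Corollary V.8

It suffices to implement `Multiply` without graph queries. For $S=I$ we have $\kappa=1$, and `Multiply` returns its input. For the cosine, take $z_i=X_i/\sqrt{F_i}$ with $F_i=X_i\cdot\sum_\ell X_\ell$, and apply Lemma V.1 with $k=k_0$.

For the exponential cosine, put $\Lambda=e^{2/\delta}$. Then $S_{ij}\le\Lambda/n$, so $\kappa\le\Lambda$ and $(Sp)_j\le64\Lambda/n$. Let $\gamma=\xi n/(64\Lambda)$. If $\gamma\ge1$, return zero. Otherwise it suffices to obtain relative error $\gamma$ in each entry
$$(Sp)_j=F_j^{-1/2}\sum_if_{ij}\,p_iF_i^{-1/2}.$$

The entries of $f$ lie between two positive constants. For any nonzero weights $w\ge0$, Hoeffding's inequality thus lets us estimate all $n$ sums $\sum_if_{ij}w_i$ to relative error $\gamma/8$, with failure probability $p'$. It is enough to sample $O(\gamma^{-2}\log(n/p'))$ indices in proportion to $w$. We sum exactly instead when that is cheaper.

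Apply this first with $w_i=1$ to obtain estimates $\hat F_j$, and then with $w_i=p_i\hat F_i^{-1/2}$. The ratio of each resulting estimate to $(Sp)_j$ lies between $\frac{1-\gamma/8}{1+\gamma/8}$ and its reciprocal, and hence in $[1-\gamma,1+\gamma]$. Since $n=O(1/\xi)$, the time is
$$\tilde O\big(k_0\min\{n^2,1/(\xi^2n)\}\big)=\tilde O(k_0\xi^{-4/3}).$$

Finally, choose $p'$ so that all calls succeed with probability at least $1-p_f/2$. The preceding proofs apply to the version of `Multiply` that substitutes $Sp$ for any erroneous answer. Running that version with failure probability $p_f/2$ and coupling it to the actual one proves the claim. $\square$

### 12) Proof of Theorem VI.1

In all constructions, one node $u$ has attribute $(1,0)$ and every other node has attribute $(0,1)$. Then $g_u=\pi_u$, and $g_j\le1/(n-1)$ for $j\ne u$. Put $h=\Pi e_u$, so that $h=\beta e_u+\alpha Ph$ and $h_s=\pi_u$. We have
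$$h_sh_t\le\rho_t\le h_sh_t+\frac1{n-1},\qquad \mu\le d_uh_s+\frac{2m}{n-1},\qquad d_u\le\Gamma\le d_u+\frac{2m}{n-1}. \tag{6}$$
Also, $h_v\le\alpha^\ell$ if $v$ is at distance $\ell$ from $u$.

**Part 1.** Let $\Delta=2Q+1$ be the largest odd integer at most $2^{-12}/(\beta\epsilon)$. Then $\Delta\ge3/\beta$. Build $G_0$ from $Q$ triangles $(s,a_i,a'_i)$, another $Q$ triangles $(u,b_i,b'_i)$, and a path from $s$ to $u$. By (6), a sufficiently long path gives $\mu\le3$ and $\|\rho\|_\infty\le\epsilon/2$.

To *switch* index $i$, replace the edges $a_ia'_i$ and $b_ib'_i$ by $a_ib_i$ and $a'_ib'_i$, in the same adjacency-list positions. Degrees do not change, and each query is affected by at most one index. Let $G_i$ be $G_0$ with index $i$ switched.

Consider a center $c\in\{s,u\}$ in $G_i$. Its $\Delta-3$ neighbors in intact triangles have $h$-value $\frac\alpha{2-\alpha}h_c$. Furthermore,
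$$1-\Big(1-\frac3\Delta\Big)\frac{\alpha^2}{2-\alpha}\le\frac{\beta(2+\alpha)}{2-\alpha}+\frac3\Delta\le4\beta .$$
The equation for $h$ at $u$ now gives $4\beta h_u\ge\beta$, so $h_u\ge1/4$. Both $h_{a_i}$ and $h_{a'_i}$ are at least $(\alpha/2)^2h_u$. The equation at $s$ therefore gives
$$4\beta h_s\ge\frac{2\alpha}\Delta\Big(\frac\alpha2\Big)^2h_u\ge\frac1{64\Delta}.$$
Thus $\rho_u\ge h_sh_u\ge2^{-10}/(\beta\Delta)\ge4\epsilon$ in $G_i$.

The event $\rho'_u>2\epsilon$ has probability at least $2/3$ on $G_i$ and at most $1/3$ on $G_0$. Couple the two executions. With probability at least $1/3$, the execution on $G_0$ must make a query affected by index $i$. Summing over $i$ gives at least $Q/3=\Omega(1/(\beta\epsilon))$ expected queries on $G_0$.

**Part 2.** Let $K=\lfloor(M-2)/(72\epsilon)\rfloor-1=\Omega(M/\epsilon)$. If $K<1/\beta$, part 1 suffices. Otherwise, join the centers $u,w$ of two stars with $K$ leaves each by a long path.

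The equation at $u$ gives $h_u\ge\beta+\frac K{K+1}\alpha^2h_u$, so $h_u\ge1/3$. Every leaf $t$ of $u$ has $h_t=\alpha h_u\ge1/6$. Along the path, $h$ decreases by a factor of at most 4 per step. Choose as $s$ the first path node with $h_s\le72\epsilon$, so that $h_s>18\epsilon$.

By (6), the leaves of $u$ have score above $3\epsilon$. The leaves of $w$ have score below $\epsilon$ if the path is long enough. The graph is a tree, so $\mu\le72\epsilon(K+1)+2\le M$.

Group the $2K$ leaf labels into $K$ pairs. An independent fair bit decides which member of pair $i$ is the $i$-th neighbor of $u$, and the other member is the $i$-th neighbor of $w$. A correct output determines all $K$ bits, while each query depends on at most one bit.

The probability of being correct with at most $K-2$ queries is therefore at most $1/4$. So the algorithm makes more than $K-2$ queries with probability at least $5/12$. Some fixed choice of the bits forces $\Omega(K)$ expected queries. $\square$

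### 13) Proof of Theorem VI.2

Use the attributes of the preceding proof, and let $Q=\lfloor\beta^2\alpha^5/(288\epsilon)\rfloor\ge1$. Give each of $s$ and $u$ its own $K$ neighbors, and attach $Q$ triangles to each of these neighbors. Join $s$ and $u$ by a path. By (6), a sufficiently long path gives $K\le\Gamma\le K+4$, $\mu\le3$ and $\|\rho\|_\infty\le\epsilon/2$.

Pair the $KQ$ triangles on the side of $s$ with those on the side of $u$. Suppose that a deterministic algorithm makes fewer than $KQ/2$ queries on this graph. Switch, as above, every pair that affects none of these queries. At least $KQ/2$ pairs are switched, and the algorithm's output does not change.

Each switch creates two paths of length five from $s$ to $u$. A simple random walk follows each such path with probability
$$\frac1{K+1}\cdot\frac1{2Q+1}\cdot\frac14\cdot\frac1{2Q+1}\ge\frac1{72KQ^2}.$$
In the switched graph, therefore, $h_s\ge\beta\alpha^5/(72Q)$. Since $h_u\ge\beta$, we obtain $\rho_u\ge4\epsilon$. No output is within $\epsilon$ of $\rho_u$ on both graphs. Hence at least $KQ/2=\Omega(\Gamma/\epsilon)$ queries are necessary. $\square$
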